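\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Augmented Pathwise Hopf Formula for Smooth Nonconvex Stochastic Control, Exact up to the First Shock}
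\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual bounds in stochastic control require the value of a pathwise control problem. For a convex terminal cost and a smoothed Brownian path, Lauri\`ere and Yang [arXiv:2604.08155] represent this value by the generalized Hopf formula, a maximization over the initial costate. We show that their formula can overshoot, even for a convex problem with the optimal martingale, and we replace the conjugate of the terminal cost by a quadratic penalty on the transversality condition. For smooth coefficients and a compact action set, the new formula needs no convexity of the data and applies to the Brownian path itself. It holds for some penalty weight if and only if the pathwise value function is uniformly semiconvex. If the martingale comes from an approximate HJB solution with error $\varepsilon$ in suitable smooth uniform norms, the formula holds on any fixed horizon outside an event of probability $Ce^{-c\log^2(1/\varepsilon)}$, or $Ce^{-c/\varepsilon^2}$ for additive noise. Both rates are optimal, and the resulting dual bound is accurate to $O(\varepsilon^2)$. For uniformly nondegenerate noise we also prove a dual bound that remains valid in the presence of shocks.
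\end{abstract}

\section{Introduction}

Stochastic control problems in high dimension are now routinely treated with neural networks, for instance by the deep BSDE method \cite{EHJ}. Simulating the learned policy bounds the optimal cost $V$ from above. A bound from below is provided by the duality of Rogers \cite{Rogers}: for any regular function $z$,
\begin{equation}\label{eq:dual}
V\ \ge\ \E[v],\qquad v=\inf_u\Big\{\int_0^T r(X^u_t,u_t)\,\dd t+g(X^u_T)-\int_0^T\ip{z(t,X^u_t)}{\dd W_t}\Big\},
\end{equation}
where the infimum is taken separately for each Brownian path. The inner problem is a nonconvex minimization, so an inexact solution errs upward and may destroy the inequality. One would like to write $v$ as a maximum over finitely many variables, so that every trial point gives a valid bound.

Lauri\`ere and Yang \cite[Theorem 4.2]{LY} state such a representation, the generalized Hopf formula, for convex $g$ and for the Karhunen--Lo\`eve approximations of $W$. Step 4 of their proof uses the equality case of the Fenchel--Young inequality for the Hamiltonian as a function of the state. This calls for convexity in the state, which they do not assume and which the martingale term destroys unless $z$ is affine. Proposition \ref{prop:ex} below shows that the statement itself fails, even when $b$ and $r$ do not depend on the state and $z$ is optimal. The purpose of this paper is to find a Hopf formula that does not rely on convexity, and to determine when it holds.

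\medskip
\noindent\textbf{Related works.}
Pathwise duality goes back to Davis and Burstein \cite{DB} and Rogers \cite{Rogers}. Continuous-time versions are given in \cite{DFG,HLR}, and recent extensions cover controlled diffusion coefficients \cite{BdF} and random coefficients \cite{BDdFF}. Diehl, Friz and Gassiat \cite{DFG} prove a maximum principle for the inner problem and observe that the usual sufficient conditions, being based on convexity, are generally unavailable for it. For convex dynamic programs, Brown and Smith \cite{BS} keep the inner problem convex by linearizing the penalty.

The classical Hopf formula concerns state-independent Hamiltonians \cite{BE}, and Rockafellar and Wolenski \cite{RW} treat fully convex problems. The state-dependent formula was conjectured, for short times, by Chow, Darbon, Osher and Yin \cite{CDOY}. Yegorov and Dower \cite{YD} proved its minimization counterpart.

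We use several known ideas: the removal of noise by a flow \cite{DB,CFO}, augmented Lagrangians \cite{Rock}, the link between shocks and Riccati equations \cite{CF}, the regularity implied by optimality in both time directions \cite{BCJS}, fields of extremals \cite{Young}, and the partition argument of Cass, Litterer and Lyons \cite{CLL}. Canonical transformations are used in \cite{BM} to obtain classical solutions of deterministic equations.

\medskip
\noindent\textbf{Main contributions.}
We work with a compact action set and with smoother coefficients than \cite{LY} (Assumption \ref{as:1}). We assume no convexity, and we treat the Brownian path as well as its approximations. The augmented Hopf functional is the cost of a characteristic minus a multiple of its squared transversality error.
\begin{enumerate}
\item Its maximum equals $v$ at all points, for some weight, if and only if $v$ is uniformly semiconvex (Theorem \ref{thm:hopf}). If the Hamiltonian is locally strongly concave in the costate, then validity of the formula of \cite{LY} at one time, for all states, implies validity of ours at all later times. The converse fails.
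\item If $z$ is accurate to order $\varepsilon$ in the sense of Assumption \ref{as:2}, the formula holds on any fixed horizon with overwhelming probability (Theorem \ref{thm:near}). We find the optimal order of the failure probability for general and for additive noise. For additive noise and $z$ of gradient form, it holds for every path under an explicit condition. This yields a dual bound that is valid for every costate and whose maximum is within $O(\varepsilon^2)$ of $V$ (Corollary \ref{cor:gap}).
\item For uniformly nondegenerate noise and arbitrary smooth $z$, every Lipschitz rule that chooses the costate from the remaining path gives a valid dual bound, after a correction that is an average along simulated trajectories (Theorem \ref{thm:mean}). Neither small errors nor global optimality of the inner solutions is required.
\end{enumerate}

\noindent\textbf{Organization of the paper.}
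Section \ref{sec:2} introduces the two Hopf functionals. Section \ref{sec:3} reduces the inner problem to an ordinary control problem. The main results are proved in Section \ref{sec:4}, and Section \ref{sec:5} contains the counterexample and the sharpness examples. Section \ref{sec:6} concludes.

\section{Primal and dual formulations}\label{sec:2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. For a progressively measurable control $u$ with values in $U$, set
\[
\dd X^u_t=b(X^u_t,u_t)\,\dd t+\sigma(X^u_t)\,\dd W_t,\quad X^u_0=x_0,\qquad
J[u]=\E\Big[\int_0^Tr(X^u_t,u_t)\,\dd t+g(X^u_T)\Big].
\]
Let $V(t,x)$ be the value function, so that $V(0,x_0)=\inf_uJ[u]$, and let
\[
f(x,p)=\min_{u\in U}\{\ip{p}{b(x,u)}+r(x,u)\}.
\]
The symbol $\nabla$ denotes the gradient or Jacobian in the state, subscripts on Hamiltonians denote partial derivatives, and matrices carry the operator norm. The following assumption is in force throughout.

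\begin{assumption}\label{as:1}\leavevmode
\begin{enumerate}
\item $U$ is a compact metric space, and $b,r,\nabla b,\nabla r$ are bounded and continuous.
\item $\nabla g$ is bounded and Lipschitz. The function $f$ is $C^1$, and $f_x,f_p$ are Lipschitz on $\R^d\times\{|p|\le\rho\}$ for every $\rho$.
\item $\sigma\in C^6_b(\R^d;\R^{d\times d})$ and $z\in C^6_b([0,T]\times\R^d;\R^d)$.
\end{enumerate}
\end{assumption}

Put $(\sigma_0)_i=\frac12\sum_{j,l}\sigma_{lj}\partial_l\sigma_{ij}$. As in \cite{LY}, replacing $W$ by a smooth path $w$ with $w(0)=0$ in the Stratonovich form of \eqref{eq:dual} gives the problem
\begin{equation}\label{eq:inner}
\begin{gathered}
v(t,x)=\inf_u\Big\{\int_t^T\big[r-\ip{z}{\dot w}+\tfrac12\Tr(\sigma\nabla z)\big]\,\dd\tau+g(x(T))\Big\},\\
\dot x=b(x,u)-\sigma_0(x)+\sigma(x)\dot w,\qquad x(t)=x.
\end{gathered}
\end{equation}
Its Hamiltonian is
\[
\cH(t,x,p)=f(x,p)+\ip{p}{\sigma\dot w-\sigma_0}-\ip{z}{\dot w}+\tfrac12\Tr(\sigma\nabla z).
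\]
The \emph{characteristic} from $(t,x,p)$ is the solution of $\dot x=\cH_p$, $\dot p=-\cH_x$ with these initial data. Its \emph{cost} and its \emph{mismatch} are
\[
\cC(t,x,p)=g(x(T))+\int_t^T\big[\cH-\ip{p}{\dot x}\big]\,\dd\tau,\qquad S(t,x,p)=p(T)-\nabla g(x(T)).
\]
A characteristic is an \emph{extremal} if $S=0$, and it is \emph{optimal} if $\cC=v(t,x)$. For convex $g$, the functional maximized in \cite{CDOY,LY} is
\begin{equation}\label{eq:old}
\begin{aligned}
\cJ^*(t,x,p)&=\ip xp-g^*(p(T))+\int_t^T\big[\cH-\ip{x}{\cH_x}\big]\,\dd\tau\\
&=\cC(t,x,p)-\big[g(x(T))+g^*(p(T))-\ip{x(T)}{p(T)}\big],
\end{aligned}
\end{equation}
where the second line follows by integration by parts. The last bracket, the Fenchel gap, is nonnegative and vanishes exactly on extremals. For arbitrary $g$ and $\lambda\ge0$ we define the \emph{augmented Hopf functional}
\begin{equation}\label{eq:new}
\cJ_\lambda(t,x,p)=\cC(t,x,p)-\frac\lambda2|S(t,x,p)|^2 .
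\end{equation}
Like $\cJ^*$, it is evaluated by solving one initial value problem in $\R^{2d}$.

\section{The inner optimization problem in flow coordinates}\label{sec:3}

\subsection{Removing the noise}

By a \emph{path} $\bw$ we mean a geometric rough path of finite $\frac52$-variation, and $\|\bw\|_I$ is its homogeneous variation norm on an interval $I$. Smooth paths are included. So is, almost surely, the Stratonovich lift $\bW$ of $W$, which is the limit of the Karhunen--Lo\`eve approximations $w_n$ in the rough path metric \cite[Chapter 15]{FV}.

Fix a base time $s$ and a function $h\in C^1([0,T]\times\R^d)$ with $\nabla h\in C_b^6$. The choice $h=0$ is allowed; later $h$ will approximate $V$. Define
\begin{equation}\label{eq:Rek}
\begin{gathered}
e=z-\sigma^\top\nabla h,\qquad R=\partial_th+\tfrac12\Tr(\sigma\sigma^\top\nabla^2h)+f(x,\nabla h),\\
k(t,x,q)=R(t,x)+f(x,\nabla h+q)-f(x,\nabla h).
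\end{gathered}
\end{equation}
For $t\ge s$ let $\Phi_t(y)$ and $M_t(y)$ solve, with $\Phi_s(y)=y$ and $M_s=0$,
\[
\dd\Phi_t=-\sigma_0(\Phi_t)\,\dd t+\sigma(\Phi_t)\,\dd\bw_t,\qquad
\dd M_t=\ip{e(t,\Phi_t)}{\dd\bw_t}-\tfrac12\Tr(\sigma\nabla e)(t,\Phi_t)\,\dd t,
\]
and put $B_t=(\nabla\Phi_t)^{-\top}$. This is a rough differential equation for $(t,\Phi,M)$ with $C_b^5$ vector fields. By \cite[Chapters 10 and 11]{FV}, the maps $\Phi_t$ are $C^3$ diffeomorphisms. The functions $\Phi,M$ and their first three derivatives in $y$ are continuous in $(t,y)$ and depend continuously on $\bw$, locally uniformly. Moreover, on $I=[s,s']$,
\begin{equation}\label{eq:flow}
|\Phi_t(y)-y|+|B_t|+\sum_{j=1}^3|\nabla^j\Phi_t|\le C,\qquad \sum_{j=0}^3|\nabla^jM_t|\le C\|e\|_{C^6},
\end{equation}
where $C$ depends only on $d,T,\sigma$ and an upper bound for $\|\bw\|_I$. The second estimate uses that $M$ is linear in $e$.

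We change variables by
\begin{equation}\label{eq:change}
x=\Phi_t(y),\qquad p=\nabla h(t,x)+B_t(y)\big(q+\nabla M_t(y)\big).
\end{equation}
Consider the control problem with dynamics $\dot y=\beta(t,y,u)$, running cost $\ell$ and terminal cost $G$, where
\begin{gather*}
\beta=B_t^\top b(x,u),\qquad \ell=r(x,u)+\ip{\nabla h+B_t\nabla M_t}{b(x,u)}+R-f(x,\nabla h),\\
G=(g-h(T,\cdot))\circ\Phi_T-M_T .
\end{gather*}
Its Hamiltonian is
\begin{equation}\label{eq:K}
K(t,y,q)=\min_u\{\ip q\beta+\ell\}=k\big(t,\Phi_t(y),B_t(y)(q+\nabla M_t(y))\big).
\end{equation}
We write $\tilde v,\tilde\cC,\tilde S$ for its value function, cost and mismatch, and $\Theta_t=h(t,\Phi_t)+M_t$. For smooth $w$ the chain rule gives
\[
\partial_t\Theta_t=\ip z{\dot w}-\tfrac12\Tr(\sigma\nabla z)+R-f(x,\nabla h).
\]
Hence the running cost in \eqref{eq:inner} equals $\ell-\frac{\dd}{\dd t}\Theta_t(y(t))$, and
$\ip p{\dd x}-\cH\,\dd t=\ip q{\dd y}-K\,\dd t+\dd\Theta$.
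Thus \eqref{eq:change} is canonical. It maps controlled trajectories to controlled trajectories and characteristics to characteristics, and
\begin{equation}\label{eq:dict}
v(t,x)=\Theta_t(y)+\tilde v(t,y),\qquad \cC(t,x,p)=\Theta_t(y)+\tilde\cC(t,y,q),\qquad S=B_T\tilde S .
\end{equation}
In particular $p-\nabla v=B_t(q-\nabla\tilde v)$ wherever the gradients exist.

For a general path we take \eqref{eq:change} and \eqref{eq:dict} as definitions, and we define $\cJ^*$ by the second line of \eqref{eq:old}. By continuity in $\bw$, trajectories, characteristics, costs and values are limits of their versions for smooth paths. They therefore do not depend on $s$ or $h$. For $\bw=\bW$, the function $v$ is the solution, in the sense of \cite{CFO,DFG}, of the SPDE of \cite{LY}:
\[
\dd v+\big[f(x,\nabla v)-\ip{\sigma_0}{\nabla v}+\tfrac12\Tr(\sigma\nabla z)\big]\dd t+(\sigma^\top\nabla v-z)^\top\circ\dd W_t=0,\qquad v(T,\cdot)=g.
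\]
For an adapted control, the pathwise trajectory and cost agree almost surely with their It\^o versions in \eqref{eq:dual}, see \cite{DFG}. The pathwise cost then has mean $J[u]$, and so $\E[v(0,x_0)]\le V(0,x_0)$.

Given $A>0$, let $N=N(\bw)\ge1$ be the least number of intervals $I$ with $\|\bw\|_I\le A$ that partition $[0,T]$. We fix $A$ as in the next lemma, whose proof follows \cite{CLL}.

\begin{lemma}\label{lem:N}
There is $A=A(d,T)$ such that, for $\bw=\bW$ and for every $\bw=w_n$,
\[
\PP\big(N>1+a\sqrt T\big)\le e^{-a^2/2},\qquad a\ge0.
\]
For every path, the pathwise costs of any two controls started at $(0,x_0)$ lie within $CN$ of $g(x_0)$ and of each other, with $C$ independent of the path.
\end{lemma}

\begin{proof}
Since $w_n\to\bW$, there is $a_0$ with $\PP(\|\bw\|_{[0,T]}\le a_0)\ge\frac12$ in all cases. By Borell's inequality, outside an event of probability $e^{-a^2/2}$, $\bw$ is the translate of a path of norm at most $a_0$ by a function $\zeta$ with $\|\dot\zeta\|_{L^2}\le a$. Split $[0,T]$ into at most $1+a\sqrt T$ intervals on which $\zeta$ has length at most $1$. On each of them the translation estimate \cite[Chapter 9]{FV} gives $\|\bw\|_I\le C(a_0+1)=:A$.

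For the last assertion, use flow coordinates with $h=0$ based at the left end of each of the $N$ intervals. By \eqref{eq:flow}, the displacement and the running cost over each interval are bounded by a constant, and $g$ is Lipschitz.
\end{proof}

\subsection{Regular control problems}

Call a problem $(\beta,\ell,G)$ with action set $U$ \emph{regular} if the following hold. The functions $\beta,\ell,\nabla\beta,\nabla\ell$ are continuous, and $\beta,\nabla\beta,\nabla\ell$ are bounded. The gradient $\nabla G$ is bounded and Lipschitz. The derivatives $K_y,K_q$ are continuous, and they are Lipschitz in $(y,q)$ on each set $\{|q|\le\rho\}$, uniformly in $t$. By Assumption \ref{as:1} and \eqref{eq:flow}, the transformed problem is regular for every path.

If $u$ attains the minimum defining $K$ at a point, then $\ip q\beta+\ell$ touches $K$ from above there. Hence at that point
\begin{equation}\label{eq:env}
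K_q=\beta,\qquad K_y=(\nabla\beta)^\top q+\nabla\ell,\qquad K-\ip q{K_q}=\ell .
\end{equation}
So $|K_q|\le C$ and $|K_y|\le C(1+|q|)$. Characteristics therefore exist on the whole time interval, in both directions, and the costates of extremals are uniformly bounded. By measurable selection, each characteristic is a controlled trajectory. Its running cost on $[t,t']$ is $\cA_{t,t'}=\int_t^{t'}[K-\ip q{\dot y}]\,\dd\tau$, and in particular $\tilde\cC\ge\tilde v$.

Also, for each $\rho$ there is $L$ such that
\begin{equation}\label{eq:L}
|K_y(t,y,q)-K_y(t,y,\bar q)|\le L|q-\bar q|,\qquad |K_q(t,y,q)-K_q(t,y,\bar q)|\le L|q-\bar q|
\end{equation}
for all $|\bar q|\le\rho$ and all $q\in\R^d$. Indeed, use the Lipschitz bounds if $|q|\le\rho+1$ and the growth bounds otherwise.

\begin{lemma}\label{lem:var}
Consider a regular problem.
\begin{enumerate}
\item[(a)] Let $(y,q)$ and $(y+\xi,q+\eta)$ be characteristics whose costates at time $t$ are bounded by $\rho$. Mark the second by a prime. Then, with constants depending only on $\rho$ and the problem,
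\begin{align}
\cA'_{t,t'}-\cA_{t,t'}&=\ip{q(t)}{\xi(t)}-\ip{q(t')}{\xi(t')}+O(|\xi(t)|^2+|\eta(t)|^2),\label{eq:varA}\\
\tilde\cC'-\tilde\cC&=\ip{q(t)}{\xi(t)}-\ip{\tilde S}{\xi(T)}+O(|\xi(t)|^2+|\eta(t)|^2).\label{eq:varC}
\end{align}
\item[(b)] From every $(t,y)$ there starts an optimal extremal. The initial costate $q$ of any such extremal satisfies
\[
\tilde v(t,y')\le\tilde v(t,y)+\ip q{y'-y}+C|y'-y|^2,\qquad y'\in\R^d.
\]
In particular, $\tilde v(t,\cdot)$ is Lipschitz and semiconcave, uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Gronwall's lemma, $|\xi|+|\eta|+|\dot\xi|\le C(|\xi(t)|+|\eta(t)|)$. Up to quadratic terms, the two integrands differ by
\[
\ip{K_y}\xi+\ip{K_q}\eta-\ip\eta{\dot y}-\ip q{\dot\xi}=-\tfrac{\dd}{\dd\tau}\ip q\xi .
\]
This gives \eqref{eq:varA}. Expanding $G$ gives \eqref{eq:varC}.

(b) The relaxed problem, whose actions are probability measures on $U$, has the same value and the same Hamiltonian, and it has a minimizer \cite{Warga}. By Pontryagin's principle and \eqref{eq:env}, this minimizer and its adjoint form an optimal extremal. The inequality follows from $\tilde v(t,y')\le\tilde\cC(t,y',q)$ and \eqref{eq:varC} with $\tilde S=0$.
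\end{proof}

\section{Dual bounds via the augmented Hopf formula}\label{sec:4}

\subsection{The formula and its range of validity}

We say that $v$ is \emph{shock-free on $[s,T]$} if there is a constant $\kappa$ such that $v(t,\cdot)+\frac\kappa2|\cdot|^2$ is convex for all $t\in[s,T]$.

\begin{theorem}[Augmented pathwise Hopf formula]\label{thm:hopf}
Let Assumption \ref{as:1} hold, let $\bw$ be any path, and let $s\in[0,T)$.
\begin{enumerate}
\item[(i)] There exists $\lambda\ge0$ such that
\begin{equation}\label{eq:hopf}
v(t,x)=\max_{p\in\R^d}\Big\{\cC(t,x,p)-\frac\lambda2|S(t,x,p)|^2\Big\}
\end{equation}
on $[s,T]\times\R^d$ if and only if $v$ is shock-free on $[s,T]$. In that case, for all large $\lambda$, the unique maximizer is $\nabla v(t,x)$.
\item[(ii)] Suppose that $f(x,\cdot)$ is strongly concave on bounded sets, uniformly in $x$. Suppose also that $v(s,x)=\sup_p\{\cC-\Psi\}(s,x,p)$ for all $x$, for some function $\Psi$ that vanishes on extremals, such as the Fenchel gap in \eqref{eq:old}. Then $v$ is shock-free on $[s',T]$ for every $s'\in(s,T)$.
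\item[(iii)] If $g$ is convex and \eqref{eq:hopf} holds at $(t,x)$ with $\lambda\operatorname{Lip}(\nabla g)\le1$, then $v(t,x)=\max_p\cJ^*(t,x,p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We pass to flow coordinates based at time $0$. By \eqref{eq:flow} and \eqref{eq:dict}, we have $\cC-v=\tilde\cC-\tilde v$, and $|S|$ and $|\tilde S|$ are comparable. The function $\tilde v$ is Lipschitz in $y$, and $\Phi_t,\Phi_t^{-1},\Theta_t$ have bounded first and second derivatives. Hence $v$ is shock-free if and only if $\tilde v$ is. Strong concavity on bounded sets passes from $f$ to $K$. It thus suffices to prove (i) and (ii) for a regular problem.

\textbf{Step 2.} Assume the formula, and let $q$ be the initial costate of an optimal extremal from $(t,y)$. Then $|\tilde S(t,y',q)|\le C|y'-y|$, so \eqref{eq:varC} gives
\[
\tilde v(t,y')\ge\tilde\cC(t,y',q)-\tfrac\lambda2|\tilde S(t,y',q)|^2\ge\tilde v(t,y)+\ip q{y'-y}-C(1+\lambda)|y'-y|^2
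\]
for all $y'$. Therefore $\tilde v$ is shock-free.

\textbf{Step 3.} Conversely, let $\tilde v$ be shock-free. It is also semiconcave, so $\nabla\tilde v(t,\cdot)$ exists and is $\kappa$-Lipschitz for some $\kappa$ independent of $t\in[s,T]$ \cite[Section 3.3]{CS}. An optimal extremal $(\bar y,\bar q)$ is optimal from each of its later points. Lemma \ref{lem:var}(b) therefore gives $\bar q(\tau)=\nabla\tilde v(\tau,\bar y(\tau))$ along it.

Let $(y,q)$ be any characteristic on $[t,T]$, and set
\[
\Delta(\tau)=q(\tau)-\nabla\tilde v(\tau,y(\tau)),\qquad \varphi(\tau)=\tilde v(\tau,y(\tau)).
\]
Note that $\Delta(T)=\tilde S$. Fix $\tau$ and let $(\bar y,\bar q)$ be the optimal extremal from $(\tau,y(\tau))$. For $\tau'>\tau$,
\begin{align*}
\Delta(\tau')-\Delta(\tau)&=\big[q-\bar q\big]_\tau^{\tau'}+\nabla\tilde v(\tau',\bar y(\tau'))-\nabla\tilde v(\tau',y(\tau')),\\
\varphi(\tau')-\varphi(\tau)&=-\bar\cA_{\tau,\tau'}+\ip{\bar q(\tau')}{y(\tau')-\bar y(\tau')}+O(|\tau'-\tau|^2).
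\end{align*}
So $\Delta$ and $\varphi$ are Lipschitz. Take $L$ from \eqref{eq:L} with $\rho=\|\nabla\tilde v\|_\infty$ and let $\tau'\downarrow\tau$. Almost everywhere, with $\bar q=\nabla\tilde v(\tau,y(\tau))$,
\[
|\dot\Delta|\le L(1+\kappa)|\Delta|,\qquad \dot\varphi=-K(\tau,y,\bar q)+\ip{\bar q}{\dot y}.
\]
The first relation gives
\begin{equation}\label{eq:gron}
|\Delta(\tau)|\le e^{L(1+\kappa)(T-\tau)}|\tilde S| .
\end{equation}
By concavity, $K(\tau,y,q)-K(\tau,y,\bar q)\le\ip{K_q(\tau,y,\bar q)}\Delta$. Together with the second relation and \eqref{eq:L}, this yields
\begin{equation}\label{eq:excess}
\tilde\cC-\tilde v=\int_t^T\big[K(\tau,y,q)-K(\tau,y,\bar q)-\ip{K_q(\tau,y,q)}\Delta\big]\,\dd\tau\le L\int_t^T|\Delta|^2\,\dd\tau .
\end{equation}
Combining the two estimates, we get $\tilde\cC-\frac\lambda2|\tilde S|^2\le\tilde v$ for
\begin{equation}\label{eq:lambda}
\lambda=e^{2L(1+\kappa)(T-s)}-1 .
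\end{equation}
Equality holds at the optimal extremal. For any larger weight a maximizer must have $\tilde S=0$, and then $\Delta\equiv0$ by \eqref{eq:gron}. This proves (i).

\textbf{Step 4.} Under the hypothesis of (ii), every extremal starting at time $s$ is optimal. Fix $t\ge s'$ and a point $y$. Take an extremal $(\bar y,\bar q)$ through $(t,y)$ and extend it backward to time $s$. It is optimal from time $s$, hence from every later time.

Let $0<\delta\le s'-s$ and $t_0=t-\delta$. For $|\eta|<1$, let $\Xi(\eta)$ be the position at time $t$ of the characteristic from $(t_0,\bar y(t_0),\bar q(t_0)+\eta)$. On $[t_0,t]$, the positions of two such characteristics differ by $O(\delta|\eta-\eta'|)$, and their costates differ by $\eta-\eta'+O(\delta|\eta-\eta'|)$. Integrating $\dot y=K_q$ and using strong concavity gives
\[
\ip{\Xi(\eta)-\Xi(\eta')}{\eta-\eta'}\le-(c\delta-C\delta^2)|\eta-\eta'|^2,
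\]
with $c>0$ and $C$ independent of $(t,y)$. Fix $\delta$ so that also $C\delta\le c/2$. Then $\Xi$ is injective and $|\eta|\le\frac2{c\delta}|\Xi(\eta)-y|$. By invariance of domain, the image of $\Xi$ is a neighborhood of $y$.

For $y'=\Xi(\eta)$, dynamic programming gives $\tilde v(t,y')\ge\tilde v(t_0,\bar y(t_0))-\cA'_{t_0,t}$, with equality when $\eta=0$. By \eqref{eq:varA},
\[
\tilde v(t,y')\ge\tilde v(t,y)+\ip{\bar q(t)}{y'-y}-C'|y'-y|^2
\]
near $y$, with $C'$ independent of $(t,y)$. A continuous function with a local affine support at every point is convex. Hence $\tilde v(t,\cdot)+C'|\cdot|^2$ is convex, which proves (ii).

\textbf{Step 5.} Let $L_g=\operatorname{Lip}(\nabla g)$. Insert the bound $g(x')\le g(x)+\ip{\nabla g(x)}{x'-x}+\frac{L_g}2|x'-x|^2$, with $x=x(T)$, in the definition of $g^*(p(T))$. This shows that the Fenchel gap is at least $|S|^2/(2L_g)$; if $L_g=0$, it is infinite unless $S=0$. So $\cJ^*\le\cJ_\lambda\le v$, with equality at an optimal extremal. This proves (iii).
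\end{proof}

\subsection{Near-optimal martingales}

We now show that an accurate primal approximation prevents shocks on the whole horizon, however nonconvex the data are.

\begin{assumption}\label{as:2}
Let $h,e,R,k$ be as in \eqref{eq:Rek}, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item $g$ is $C^2$, and $f$ is $C^3$ with bounded derivatives on a neighborhood of $\R^d\times\{|p|\le\|\nabla h\|_\infty+1\}$.
\item $\|e\|_{C^6}\le\varepsilon$, and $\|\nabla^jR\|_\infty\le\varepsilon$, $\|\nabla^j(g-h(T,\cdot))\|_\infty\le\varepsilon$ for $j=1,2$.
\end{enumerate}
\end{assumption}

The assumption involves only residuals of the pair $(h,z)$. If $V$ is a classical solution of the HJB equation with $\nabla V\in C_b^6$, one may take $h=V$, and then $\varepsilon$ is the $C^6$ error of $z$. In this subsection, constants depend only on $d,T,b,r,\sigma,g$ and a bound for $\|\nabla h\|_{C^6}$. They do not depend on $\varepsilon$, on $n$ or on the path. We let $L_0$ be a constant such that, for all $(t,x)$, all $|\bar q|\le1$ and all $q\in\R^d$,
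\begin{equation}\label{eq:L0}
\begin{gathered}
|k_x(t,x,q)-k_x(t,x,\bar q)|\le L_0|q-\bar q|,\qquad |k_q(t,x,q)-k_q(t,x,\bar q)|\le L_0|q-\bar q|,\\
|k_{xx}(t,x,\bar q)-k_{xx}(t,x,0)|\le L_0|\bar q| .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:near}
Under Assumptions \ref{as:1} and \ref{as:2} there is $C_0>1$ such that \eqref{eq:hopf} holds on $[0,T]\times\R^d$ in each of the following cases.
\begin{enumerate}
\item[(i)] $C_0^{N}\varepsilon\le1$ and $\lambda=C_0^{N}$.
\item[(ii)] $\sigma$ is constant, $C_0N\varepsilon\le1$ and $\lambda=C_0$.
\item[(iii)] $\sigma$ is constant, $z=\sigma^\top\nabla h$, $(1+T)e^{4L_0T}\varepsilon<1$ and $\lambda=e^{4L_0T}-1$. Here the path is arbitrary.
\end{enumerate}
Consequently, for $\bw=\bW$ and uniformly for $\bw=w_n$, the formula fails with probability at most $Ce^{-c\log^2(1/\varepsilon)}$ in general, and at most $Ce^{-c/\varepsilon^2}$ if $\sigma$ is constant.
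\end{theorem}

The proof rests on a quantitative form of the method of characteristics.

\begin{lemma}\label{lem:ric}
Consider a regular problem on an interval $[s,s']\subset[0,T]$, and let $0<\varrho\le1$. Suppose that $G$ is $C^2$, that $K$ has continuous second derivatives in $(y,q)$ for $|q|\le\varrho$, and that for such $q$
\[
|\nabla G|,|\nabla^2G|\le\delta,\qquad |K_y|,|K_{yy}|\le\delta+L|q|,\qquad |K_{yq}|,|K_{qq}|\le L .
\]
If $\delta':=(1+T)e^{4LT}\delta<\varrho$, then $\tilde v(t,\cdot)$ is $C^2$ and $|\nabla\tilde v|,|\nabla^2\tilde v|\le\delta'$ on $[s,s']$.
\end{lemma}

\begin{proof}
Let $(y,q)$ be the extremal with $y(s')=a$, and put $Y=\partial_ay$ and $P=(\partial_aq)Y^{-1}$. Going backward from $s'$, as long as $Y$ is invertible and $\mu:=\max(|q|,|P|)<\varrho$, we have
\[
\dot Y=(K_{qy}+K_{qq}P)Y,\qquad -\dot P=K_{yy}+K_{yq}P+PK_{qy}+PK_{qq}P .
\]
Hence $\mu(t)\le\delta+\int_t^{s'}(\delta+4L\mu)\,\dd\tau$. It follows that $\mu\le\delta'<\varrho$ and $|Y^{-1}|\le e^{2LT}$, so these bounds persist on all of $[s,s']$.

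By Hadamard's theorem, $a\mapsto y(t)$ is a $C^1$ diffeomorphism of $\R^d$. Thus exactly one extremal starts from each $(t,y)$, and it is optimal by Lemma \ref{lem:var}(b). Its initial costate is a $C^1$ function of $y$ with Jacobian $P$. Applying the inequality of Lemma \ref{lem:var}(b) at $y$ and at $y'$ shows that this function is $\nabla\tilde v(t,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
\textbf{Step 1.} Since $k(t,x,0)=R(t,x)$, the bounds \eqref{eq:L0} give, for $|q|\le1$,
\begin{equation}\label{eq:kb}
|k_x|,|k_{xx}|\le\varepsilon+L_0|q|,\qquad |k_{xq}|,|k_{qq}|\le L_0,\qquad |k_q|\le\|b\|_\infty .
\end{equation}
In case (iii) we have $\Phi_t(y)=y+\sigma w(t)$ and $M=0$. So $K(t,y,q)=k(t,y+\sigma w(t),q)$ and $S=\tilde S$. Lemma \ref{lem:ric} with $\delta=\varepsilon$ and $\varrho=1$ gives $|\nabla\tilde v|,|\nabla^2\tilde v|\le1$. Then \eqref{eq:lambda}, with $L=L_0$ and $\kappa=1$, proves (iii).

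\textbf{Step 2.} Let $m(t)$ be the larger of the uniform norms of the first two derivatives of $(v-h)(t,\cdot)$, with $m(t)=\infty$ if this function is not $C^2$. Thus $m(T)\le\varepsilon$. Consider an interval $I=[s,s']$, with flow coordinates based at $s$. Suppose that the two sums in \eqref{eq:flow} are at most $C$ and $C\theta$ on $I$, where $\theta\ge\varepsilon$. We claim that there is $C_1>1$ such that, if $C_1(m(s')+\theta)\le1$, then
\begin{equation}\label{eq:step}
m(t)+\theta\le C_1\big(m(s')+\theta\big)\quad\text{and}\quad|\nabla\tilde v|,|\nabla^2\tilde v|\le1\qquad\text{on }I.
\end{equation}

The last argument of $k$ in \eqref{eq:K} and its first two derivatives in $y$ are $O(|q|+\theta)$. So there is a constant $\varrho\in(0,1]$ such that this argument lies in the unit ball when $|q|,\theta\le\varrho$. The chain rule and \eqref{eq:kb} then give
\[
|K_y|,|K_{yy}|\le C(\theta+|q|),\qquad |K_{yq}|,|K_{qq}|\le C .
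\]
Indeed, each term of $K_y$ and $K_{yy}$ contains $k_x$, $k_{xx}$ or a $y$-derivative of that argument.

By dynamic programming, $\tilde v$ is on $I$ the value function for the terminal cost $(v-h)(s',\Phi_{s'})-M_{s'}$. The first two derivatives of this cost are $O(m(s')+\theta)$. If $C_1$ is large, Lemma \ref{lem:ric} applies with $\delta=C(m(s')+\theta)$. Since $(v-h)(t,\cdot)=(\tilde v(t,\cdot)+M_t)\circ\Phi_t^{-1}$, the claim follows.

Under the same condition, \eqref{eq:L} holds on $I$ with $\rho=1$ and $L\le C$, so we may apply \eqref{eq:gron} and \eqref{eq:excess} on $I$. For any characteristic, write $D=p-\nabla v(\cdot,x)$ and $F(t)=\cC(t,x(t),p(t))-v(t,x(t))$. We obtain
\begin{equation}\label{eq:step2}
|D(t)|\le C|D(s')|,\qquad F(t)-F(s')\le C|D(s')|^2,\qquad t\in I .
\end{equation}

\textbf{Step 3.} For (i), apply Step 2 with $\theta=\varepsilon$ to the $N$ intervals that define $N(\bw)$, starting from the last. If $2C_1^N\varepsilon\le1$, induction shows that the condition for \eqref{eq:step} is met on every interval, and that
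\begin{equation}\label{eq:m}
m(t)\le2C_1^N\varepsilon,\qquad 0\le t\le T.
\end{equation}
We have $D(T)=S$ and $F(T)=0$. Iterating \eqref{eq:step2} gives $F(t)\le\frac12C_0^N|S|^2$ for a suitable $C_0\ge2C_1$. Hence $\cJ_\lambda\le v$, with equality at an optimal extremal.

\textbf{Step 4.} If $\sigma$ is constant, each $\Phi_t$ is a translation. The field $M_t$ based at time $0$ is then a sum of at most $N$ translates of the fields based on the individual intervals. So Step 2 applies to the single interval $[0,T]$ with $\theta=N\varepsilon$, and \eqref{eq:step2} gives (ii). The probability estimates follow from Lemma \ref{lem:N}.
\end{proof}

On the exceptional event a crude correction restores the inequality, at a cost that does not affect the order of the duality gap.

\begin{corollary}\label{cor:gap}
Let Assumptions \ref{as:1} and \ref{as:2} hold and let $\bw=\bW$. Enlarging $C_0$ if necessary, put $\lambda=C_0^N$ and
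\[
\underline v(p)=\cJ_\lambda(0,x_0,p)-C_0N\,\mathbf 1_{\{C_0^N\varepsilon>1\}} .
\]
Then almost surely $\underline v(p)\le v(0,x_0)$ for all $p\in\R^d$, and
\[
V(0,x_0)-C\varepsilon^2\le\E\big[\sup_p\underline v(p)\big]\le V(0,x_0).
\]
\end{corollary}

\begin{proof}
If $C_0^N\varepsilon\le1$, the first assertion is Theorem \ref{thm:near}(i). Otherwise it follows from $\cJ_\lambda\le\cC\le v+C_0N$, see Lemma \ref{lem:N}. Taking expectations gives the upper bound.

Let $\hat u$ be a measurable feedback attaining the minimum in $f(x,\nabla h(t,x))$. Its drift $f_p(x,\nabla h)$ is Lipschitz, so it defines an admissible control. Its pathwise cost $\hat\cC$ has mean $J[\hat u]\ge V(0,x_0)$.

The derivation of \eqref{eq:excess} did not use the costate equation for $q$. It used only that the control minimizes the Hamiltonian at $q(\tau)$. On $\{C_0^N\varepsilon\le1\}$ it therefore applies on each interval to $\hat u$, with $p=\nabla h$. By \eqref{eq:m},
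\[
\hat\cC-\sup_p\underline v=\hat\cC-v\le C\sup_tm(t)^2\le C\,C_0^{2N}\varepsilon^2 .
\]
On the complementary event, $\sup_p\cJ_\lambda\ge v$ gives $\hat\cC-\sup_p\underline v\le2C_0N\le2C_0N\,C_0^{2N}\varepsilon^2$. Finally, $\E[NC_0^{2N}]<\infty$ by Lemma \ref{lem:N}.
\end{proof}

\subsection{A dual bound in the presence of shocks}

For locally strongly concave $f$, Theorem \ref{thm:hopf}(ii) shows that no penalty vanishing on extremals can make the pathwise formula exact past a shock. A lower bound for $V$ requires less, because only adapted controls must be compared with the computed characteristic. When the noise is nondegenerate, Girsanov's theorem controls the states that such controls can visit.

Let $\bw=\bW$. A \emph{solver} is a jointly measurable random field $\pi(t,x)\in\R^d$ with two properties. First, $\pi(t,\cdot)$ is a function of the increments of $W$ after time $t$. Second, almost surely, the field $q(t,y)$ corresponding to $p=\pi(t,x)$ under \eqref{eq:change}, with base time $0$, is locally Lipschitz on $[0,T]\times\R^d$.

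For example, let $\sigma$ be constant and $z=\sigma^\top\nabla h$. Then any fixed number of shooting steps $\pi\leftarrow\pi-\alpha S(\cdot,\cdot,\pi)$ started from $\nabla h$ defines a solver. In flow coordinates these steps read $q\leftarrow q-\alpha\tilde S(t,y,q)$, started from $q=0$.

Let $S^\pi(t,x)$ and $\chi(t,x)$ be the mismatch and the terminal state of the characteristic from $(t,x,\pi(t,x))$. For $t<T$ we measure the sensitivity of the solver by
\[
\Lambda(t,x)=\limsup_{\delta\downarrow0}\ \sup_u\ \delta^{-1}\big|\chi(t+\delta,X^{t,x,u}_{t+\delta})-\chi(t,x)\big|,
\]
where $X^{t,x,u}$ is the pathwise trajectory from $(t,x)$. This quantity is finite by the Lipschitz property. It is measurable because, by continuity, $\delta$ and $u$ can be restricted to countable sets.

\begin{theorem}\label{thm:mean}
Let Assumption \ref{as:1} hold and let $\sigma$ have a bounded inverse. Let $\hat X$ be the state process, started at $x_0$, of a feedback control whose drift is Lipschitz in the state. Then every solver satisfies
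\begin{equation}\label{eq:mean}
V(0,x_0)\ \ge\ \E\big[\cC(0,x_0,\pi(0,x_0))\big]-e^{2T\|\sigma^{-1}b\|_\infty^2}\int_0^T\big\|(\Lambda S^\pi)(t,\hat X_t)\big\|_{L^2(\PP)}\,\dd t .
\end{equation}
If $v$ is almost surely shock-free on $[0,T]$, then $\pi=\nabla v$ is a solver, and the right-hand side equals $\E[v(0,x_0)]$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix a path and a control $u$, with trajectory $X^u_t=\Phi_t(y(t))$. At each time $t$, launch the characteristic from $(t,y(t),q(t,y(t)))$. Let $\varphi(t)$ be its transformed cost and $\tilde\chi(t)$ its terminal position in flow coordinates. Both are Lipschitz in $t$.

The characteristics launched at times $t$ and $t+\delta$ are $O(\delta)$ apart at time $t+\delta$. Calling the first one $(\bar y,\bar q)$, we obtain from \eqref{eq:varC}
\[
\varphi(t+\delta)-\varphi(t)=-\bar\cA_{t,t+\delta}+\ip{\bar q}{y-\bar y}\big|_{t+\delta}-\ip{\tilde S}{\tilde\chi(t+\delta)-\tilde\chi(t)}+O(\delta^2).
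\]
Hence $\dot\varphi=-K+\ip q{\dot y}-\ip{\tilde S}{\frac{\dd}{\dd t}\tilde\chi}$ almost everywhere. By definition, $K\le\ip q{\dot y}+\ell$. Since $\chi(t,X^u_t)=\Phi_T(\tilde\chi(t))$ and $\tilde S=(\nabla\Phi_T)^\top S^\pi$, we also have
\[
\ip{\tilde S}{\tfrac{\dd}{\dd t}\tilde\chi}=\ip{S^\pi}{\tfrac{\dd}{\dd t}\chi(t,X^u_t)}\le\Lambda|S^\pi| .
\]
Integrating, and using $\varphi(T)=G(y(T))$, gives
\begin{equation}\label{eq:field}
\cC(0,x_0,\pi(0,x_0))\le(\text{pathwise cost of }u)+\int_0^T|\Lambda S^\pi|(t,X^u_t)\,\dd t .
\end{equation}

\textbf{Step 2.} Now let $u$ be adapted. The field $\Lambda S^\pi(t,\cdot)$ depends only on the increments after $t$, so it is independent of $X^u_t$ and of $\hat X_t$. Put $\psi(t,x)=\E|\Lambda S^\pi|(t,x)$. The costs in \eqref{eq:field} are integrable by Lemma \ref{lem:N}, and we get
\[
\E\big[\cC(0,x_0,\pi(0,x_0))\big]\le J[u]+\int_0^T\E\,\psi(t,X^u_t)\,\dd t .
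\]
Let $\hat b$ be the drift of $\hat X$. The process $\sigma^{-1}(b(X^u_t,u_t)-\hat b(t,X^u_t))$ is bounded by $2\|\sigma^{-1}b\|_\infty$. By Girsanov's theorem there is an equivalent measure $\mathbb Q$ under which $X^u$ has the law of $\hat X$, and $\E_{\mathbb Q}[(\dd\PP/\dd\mathbb Q)^2]\le e^{4T\|\sigma^{-1}b\|^2_\infty}$. The Cauchy--Schwarz and Jensen inequalities yield
\[
\E\,\psi(t,X^u_t)\le e^{2T\|\sigma^{-1}b\|_\infty^2}\|\psi(t,\hat X_t)\|_{L^2}\le e^{2T\|\sigma^{-1}b\|_\infty^2}\|(\Lambda S^\pi)(t,\hat X_t)\|_{L^2}.
\]
Taking the infimum over $u$ proves \eqref{eq:mean}.

\textbf{Step 3.} If $v$ is shock-free, then $\nabla\tilde v$ is Lipschitz in $y$ and equals the costate along optimal extremals, by Step 3 of the proof of Theorem \ref{thm:hopf}. Hence it is also Lipschitz in $t$. Moreover, $v(t,\cdot)$ depends only on the increments after $t$. So $\nabla v$ is a solver, with $S^\pi=0$ and $\cC=v$.
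\end{proof}

\begin{remark}
The correction in \eqref{eq:mean} involves no uniform norm of the residual. It can be estimated by restarting the solver at points of simulated trajectories. The theorem does not assert that the correction is small for a given solver.
\end{remark}

\section{Examples}\label{sec:5}

In both examples $d=1$, $U=[-2,2]$, $b=u$ and $r=u^2/2$. Thus $f(p)=-p^2/2$ for $|p|\le2$, and $f'$ is nonincreasing and $1$-Lipschitz on $\R$.

\subsection{A convex problem with the optimal martingale}

Let $\sigma=1$. Let $g$ be smooth and convex, with $|g'|\le1$ and with $g''$ compactly supported and not identically zero. Put $L_g=\max g''$. By the Cole--Hopf transformation,
\[
V(t,x)=-\log\E\,e^{-g(x+W_{T-t})}.
\]
We have $|V_x|\le1$ and $V_x\in C_b^\infty$, and $V(t,\cdot)$ is convex by Pr\'ekopa's theorem. Since $g$ is affine on a half-line, $V_{xx}\to0$ as $x\to+\infty$, uniformly in $t$. We choose the optimal martingale, $z=V_x$. These data satisfy Assumption \ref{as:1} and the hypotheses of \cite[Theorem 4.2]{LY}.

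\begin{proposition}\label{prop:ex}
For every path and every $T$, we have $v=V$, and \eqref{eq:hopf} holds with $\lambda=T$. If $TL_g\le1$, then also $v=\max_p\cJ^*$ for every path. If $TL_g>1$, then for every $x_0$,
\[
\E\big[\sup_p\cJ^*(0,x_0,p)\big]>V(0,x_0),
\]
both for $\bw=\bW$ and for $\bw=w_n$ with $n$ large.
\end{proposition}

\begin{proof}
Take $h=V$. Then $R=e=G=0$, $q=p-V_x$, $S=q(T)$, and $K=f(V_x+q)-f(V_x)$ evaluated at $x=y+w(t)$. The costate equation is
\[
\dot q=-V_{xx}\,\big[f'(V_x+q)-f'(V_x)\big],
\]
so $|q|$ is nondecreasing. Extremals therefore have $q\equiv0$, and $\tilde v=0$. Moreover,
\[
\cC-V=\int_t^T(K-qK_q)\,\dd\tau\le\frac12\int_t^Tq^2\,\dd\tau\le\frac T2S^2,
\]
and the first inequality is an equality when $|q|\le1$. This proves the first assertion. The second follows from Theorem \ref{thm:hopf}(iii).

Let $TL_g>1$. Choose a smooth curve $\bar x$ from $x_0$ to a point where $g''=L_g$. By keeping it far to the right for most of the time, we can make $\theta=\int_0^TV_{xx}(t,\bar x)\,\dd t$ so small that $Te^{-2\theta}>1/L_g$. Define $w$ by $\dot w=\dot{\bar x}+V_x(t,\bar x)$, so that $\bar x$ is the extremal.

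Take $p=V_x(0,x_0)+\delta$ with $\delta\ne0$ small. Then $\dot q=V_{xx}q$ and $S\ne0$, and the characteristic tends to $\bar x$ as $\delta\to0$. Hence
\[
\cC-V\ge\big(\tfrac T2e^{-2\theta}+o(1)\big)S^2 .
\]
The conjugate $g^*$ is smooth near $g'(\bar x(T))$, with second derivative $1/L_g$ at that point. So the Fenchel gap equals $(\frac1{2L_g}+o(1))S^2$. Thus $\cJ^*(0,x_0,p)>V(0,x_0)$ for some small $\delta$.

By continuity, this strict inequality persists on a neighborhood of $w$ in the uniform norm. That neighborhood has positive probability for $W$, and hence for $w_n$ when $n$ is large. On every path the extremal gives $\sup_p\cJ^*\ge V(0,x_0)$, and the claim follows.
\end{proof}

\subsection{Optimality of the failure probabilities}

Let $T=1$ and $g=h=0$, so that $V=R=0$. Let $z=\gamma\psi$ with $0<\gamma\le1$, where $\psi\in C_c^\infty$ equals $x^2/2$ near $0$. For small $\gamma$, Assumption \ref{as:2} holds with $\varepsilon=\gamma\|\psi\|_{C^6}$. We take either $\sigma\equiv0$, and set $\alpha=0$, or a function $\sigma\in C_c^\infty$ equal to $x$ near $0$, and set $\alpha=1$.

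\begin{proposition}\label{prop:sharp}
Let $\bw=\bW$ and let $\varepsilon$ be small. The probability that \eqref{eq:hopf} fails at $(0,0)$ for every $\lambda$ is at least $ce^{-C/\varepsilon^2}$ if $\alpha=0$, and at least $ce^{-C\log^2(1/\varepsilon)}$ if $\alpha=1$.
\end{proposition}

\begin{proof}
Let $\cE_t=e^{\alpha(W_t-t/2)}$ and $Z_t=\int_0^t\cE^2\,\dd W$. For $y$ in a random neighborhood of $0$, we have $\Phi_t(y)=\cE_ty$ and $M_t(y)=\frac\gamma2Z_ty^2$. So $y=q=0$ is an extremal of cost $0$, and the formula fails for every $\lambda$ as soon as $v(0,0)<0$.

For small $\delta>0$, the trajectory $y(t)=\delta\min(2t,1)$ is admissible, with control $u=\cE\dot y$. Its cost is
\[
\delta^2\Big[2\int_0^{1/2}\cE_t^2\,\dd t+4\gamma\int_0^{1/2}tZ_t\,\dd t-\frac\gamma2Z_1\Big].
\]
Write $Z_1=Z_{1/2}+\cE_{1/2}^2Z'$, where $Z'$ has the law of $Z_{1/2}$ and is independent of $\mathcal F_{1/2}$. The cost is then at most $\frac12\delta^2\cE^2_{1/2}(\zeta-\gamma Z')$, for a finite $\mathcal F_{1/2}$-measurable variable $\zeta$ that does not depend on $\gamma$. Therefore
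\[
\PP\big(v(0,0)<0\big)\ge\tfrac12\,\PP\big(Z_{1/2}>C/\gamma\big).
\]

If $\alpha=0$, then $Z_{1/2}=W_{1/2}$, which gives the first bound. If $\alpha=1$, It\^o's formula gives $2Z_{1/2}=\cE^2_{1/2}-1-\int_0^{1/2}\cE_t^2\,\dd t$. For $a>0$, consider the event that $|\log\cE_t-at|\le\frac1{10}$ for all $t\le\frac12$. On it,
\[
2Z_{1/2}\ge e^a\big(e^{-1/5}-\tfrac12e^{1/5}\big)-1\ge\tfrac15e^a-1 .
\]
By the Cameron--Martin theorem and symmetry, this event has probability at least $ce^{-(a+1/2)^2/4}$. Taking $a=\log(C'/\gamma)$ with $C'$ large completes the proof.
\end{proof}

\section{Conclusion}\label{sec:6}

For smooth problems with a compact action set, the augmented pathwise Hopf formula holds exactly when the inner value function has no shocks. An accurate martingale removes the shocks outside an event whose probability we have estimated sharply, and it gives a dual bound of second order in the error. For uniformly nondegenerate noise, averaging the transversality error along simulated trajectories gives a valid bound even when shocks remain.

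Several questions are left open. We have not shown that $\cJ_\lambda$ is concave in the costate, so gradient ascent may return a valid but suboptimal bound. The constants in Theorem \ref{thm:near}(i) and (ii) are not explicit and may depend on the dimension, whereas in case (iii) the dimension enters only through $L_0$ and $\varepsilon$. Unbounded action sets and a numerical study of \eqref{eq:mean} also remain to be treated.

\end{document}
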